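\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\uc}{\underline{\mathbf{c}}}
\newcommand{\uh}{\upharpoonright}

\begin{document}
\title{Turing Reductions and the Common Information\\ of Coupled Random Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data processing inequality limits what can be computed from each of two sequences by reductions of bounded use. In this paper, we remove the bound on the use and study the sets that are computable from both members of a coupled random pair. Let $\alpha$ be a computable distribution on pairs of letters from a finite alphabet. Assume that $\alpha$ is not a product and is indecomposable in the sense of G\'acs and K\"orner. A set is \emph{$\alpha$-common} if it is Turing reducible to both members of some pair that is Martin-L\"of random for independent trials of $\alpha$.

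We show that every $\alpha$-common set is $K$-trivial and obeys the cost function $(\Omega_s-\Omega_n)^{\theta}$, where $\theta\in(1/2,1)$ is a hypercontractivity exponent of $\alpha$. This exponent is optimal, but the converse fails by a correction whose order we determine. There is a constant $0<\kappa_\alpha<\infty$ such that the sets obeying
\[
(\Omega_s-\Omega_n)^{\theta}\cdot 2^{\kappa\left(\log\frac{1}{\Omega_s-\Omega_n}\right)^{1/3}}
\]
are all $\alpha$-common for rational $\kappa>\kappa_\alpha$, and are not all $\alpha$-common for rational $0\le\kappa<\kappa_\alpha$.

We also show that there are two $\alpha$-common c.e.\ sets whose join is not $\alpha$-common. Thus the theorem of Greenberg, Miller, and Nies that the common sets of independent random pairs form an ideal fails for every such $\alpha$, however weak the correlation.
\end{abstract}

\section{Introduction}
Two objects may share much information even though no third object embodies what they share. G\'acs and K\"orner \cite{GK} discovered this gap between \emph{mutual} and \emph{common} information, and it has since been studied for strings by means of Kolmogorov complexity (e.g., see \cite{Rom}). For sequences over a finite alphabet $\Sigma$, the density of shared information is the \emph{mutual dimension}
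\[
mdim(X:Y)=\liminf_{n\to\infty}\frac{I(X\uh n:Y\uh n)}{n\log|\Sigma|}
\]
of Case and Lutz \cite{CL}. Case \cite{Case} proved that computable Lipschitz reductions cannot increase it. Two applications of his inequality give
\[
dim(A)\le mdim(X:Y)
\]
whenever $A$ is computable Lipschitz reducible to both $X$ and $Y$. His bounds weaken as the use of the reduction grows, and they say nothing about general Turing reductions. Here we ask what can be obtained from both $X$ and $Y$ when the use is unrestricted.

We work with the coupled random sequences of \cite{CL}. A \emph{source} is a computable probability measure $\alpha$ on $\Sigma\times\Sigma$ neither of whose marginals $\alpha_1,\alpha_2$ is a point mass. A pair $(X,Y)$ is \emph{$\alpha$-random} if it is Martin-L\"of random with respect to independent trials of $\alpha$. A set $A\subseteq\N$ is \emph{$\alpha$-common} if
\[
A\le_T X\quad\text{and}\quad A\le_T Y
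\]
for some $\alpha$-random pair $(X,Y)$.

Two kinds of sources are already understood. A source is \emph{decomposable} if some nonconstant bit can be read, with probability one, from either of its two letters. For such a source every set is common, as a consequence of the Ku\v{c}era--G\'acs theorem. A source is \emph{independent} if $\alpha=\alpha_1\times\alpha_2$. Its common sets are the \emph{$1/2$-bases}, which were characterized by Greenberg, Miller, and Nies \cite{GMN}. They proved that these sets form an ideal of $K$-trivial degrees, that the two halves of Chaitin's $\Omega$ compute all of them, and that they are the sets obeying the cost function $\sqrt{\Omega_s-\Omega_n}$. Their work also covers projections of tuples of independent sequences.

We call all remaining sources \emph{noisy}. The basic example is a pair of fair bits with computable correlation $\rho$, where $0<|\rho|<1$. The parameter that governs a noisy source is the number $\theta=\theta(\alpha)$ given by
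\begin{equation}\label{theta}
\frac1\theta=\max\big\{a+b \,\big|\, a,b\ge0 \text{ and } aD(\beta_1\|\alpha_1)+bD(\beta_2\|\alpha_2)\le D(\beta\|\alpha)\text{ for all }\beta\big\},
\end{equation}
where $D$ is the Kullback--Leibler divergence and $\beta$ ranges over probability measures on the support of $\alpha$. The inequality in (\ref{theta}) is the entropic form of hypercontractivity \cite{AG,CC,Nair}. For correlated fair bits, $\theta=(1+|\rho|)/2$.

In section 3, we prove an upper bound that holds for all Turing functionals. If $\alpha$ is noisy, then every $\alpha$-common set is $K$-trivial and obeys the cost function
\[
(\Omega_s-\Omega_n)^\theta.
\]
So the first $n$ symbols of $X$ and $Y$ share a linear amount of information, while every set below both satisfies $K(A\uh n)\le K(n)+O(1)$.

In sections 4 and 5, we study the converse. We reduce it to a problem about covering the space of pairs by a binary tree of nested rectangles, and we prove upper and lower bounds of matching order for that problem.

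In section 6, we deduce our two main theorems. Write $\cc_{\theta,\kappa}$ for the cost function displayed in the abstract; a precise definition, which agrees with it up to constant factors, is in section 2. For every noisy source $\alpha$, the following hold.
\begin{enumerate}
\item There is a threshold $0<\kappa_\alpha<\infty$. For rational $\kappa>\kappa_\alpha$, both members of a single $\alpha$-random pair compute every set obeying $\cc_{\theta,\kappa}$. For rational $0\le\kappa<\kappa_\alpha$, some c.e.\ set obeying $\cc_{\theta,\kappa}$ is not $\alpha$-common.
\item There are $\alpha$-common c.e.\ sets $A$ and $B$ such that $A\oplus B$ is not $\alpha$-common.
\end{enumerate}
The second theorem shows that all three features of the independent case are lost. The common sets do not form an ideal, no one pair witnesses all of them, and no cost function characterizes them. We do not determine the value of $\kappa_\alpha$ or what happens at $\kappa_\alpha$.

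Our proofs use several earlier ideas. The passage between cost functions and tests rests on \cite{BGKNT,GMN,GMNT}, and hypercontractivity takes the place that the Loomis--Whitney inequality has in \cite{GMN}. Bogdanov and Mossel \cite{BM} used hypercontractivity to bound the probability of agreeing on a string of one fixed length. Here all lengths must be handled together, and this is what produces the cube root. The same exponent is known from branching random walks with a barrier \cite{FZ,Jaf}, and our construction uses the second moment method of that subject. Our lower bound has to apply to arbitrary rectangles, where no random walk is given in advance. It uses conditioning on random coordinates, as in \cite{Aus,RT}, together with Marton's coupling \cite{Mar}.

\section{Preliminaries}
We refer to \cite{DH} for computability and randomness. Sets of natural numbers are identified with binary sequences, and \emph{random} means Martin-L\"of random. A set $A$ is \emph{$K$-trivial} if $K(A\uh n)\le K(n)+O(1)$, where $K$ is prefix-free complexity. We write $\log$ for the base 2 logarithm. Shannon entropy $H$, mutual information $I(\cdot\,;\cdot)$, and divergence $D$ use natural logarithms. The Euclidean norm is $|\cdot|$, and $x_+=\max\{x,0\}$.

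Let $\Gamma$ be the support of a source $\alpha$. Then $\alpha$ is decomposable exactly when $\Gamma$ can be split into two nonempty parts such that pairs from different parts differ in both coordinates. We write $\mu$, $\mu_1$, and $\mu_2$ for the infinite powers of $\alpha$, $\alpha_1$, and $\alpha_2$, and we discard letters of probability zero. These measures are computable and have no atoms.

A \emph{cost function} is a computable $\cc:\N^2\to[0,\infty)$ such that $\cc(n,s)$ is nonincreasing in $n$, nondecreasing in $s$, and zero for $n\ge s$, and such that $\uc(n)=\lim_s\cc(n,s)$ is finite and tends to $0$. A set $A$ \emph{obeys} $\cc$ if it has a computable approximation $(A_s)$ with $\sum_s\cc(n_s,s)<\infty$. Here the sum is over the stages at which the approximation changes, and $n_s$ is the least position that changes at stage $s$.

A \emph{$\cc$-test} is a decreasing sequence $(G_n)$ of uniformly c.e.\ open sets of measure $O(\uc(n))$. It \emph{captures} the members of $\bigcap_nG_n$. A set is \emph{smart} for $\cc$ if it obeys $\cc$ and every random sequence that computes it is captured by a $\cc$-test.

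Fix a computable, strictly increasing sequence of rationals $\Omega_s\in[0,1)$ converging to $\Omega$. We use the following known results.
\begin{enumerate}[(F1)]
\item If $A\le_TX$ and $X$ is random relative to $A$, then $A$ is $K$-trivial \cite{HNS}.
\item Let $\cc$ and $\mathbf d$ be cost functions with positive limits. Every set obeying $\cc$ obeys $\mathbf d$ if and only if $\underline{\mathbf d}=O(\uc)$. The sets obeying any one cost function are closed under $\oplus$ \cite{Nies}.
\item A random sequence captured by a $\cc$-test computes every set that obeys $\cc$ \cite{BGKNT}, \cite[Proposition 1.5]{GMNT}.
\item If $\Omega-\Omega_n=O(\uc(n))$, then some c.e.\ set is smart for $\cc$ \cite[Theorem 3.3]{GMNT}.
\item Every noncomputable $K$-trivial set is smart for some cost function \cite[Proposition 4.1]{GMNT}.
\item If $(x_s)$ is a computable nondecreasing sequence of rationals with finite limit $x$, then $x-x_{h(n)}=O(\Omega-\Omega_n)$ for some computable $h$. This is the Solovay completeness of $\Omega$ \cite{DH}.
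\end{enumerate}
These are usually stated for the uniform measure. By the Levin--Kautz conversion \cite{DH}, any computable Bernoulli measure without atoms is related to the uniform measure by two measure-preserving Turing functionals that are defined, and inverse to each other, on the random sequences. Tests can be pulled back along them, so the results also hold for $\mu_1$ and $\mu_2$.

\begin{definition}
A \emph{gauge} is a computable, nonincreasing function $g:\N\to(0,1]$ that tends to $0$ and satisfies $g(j)\ge2^{-j}$. Its cost function is
\[
\cc_g(n,s)=g\big(\lfloor-\log(\Omega_s-\Omega_n)\rfloor\big)\qquad(n<s).
\]
For computable $p\in(0,1]$ and rational $\kappa\ge0$, we let $\cc_{p,\kappa}=\cc_g$, where $g(j)=\min\{1,2^{-pj+\kappa j^{1/3}}\}$.
\end{definition}

Since $\Omega$ is irrational, $\uc_g(n)=g(\lfloor-\log(\Omega-\Omega_n)\rfloor)\ge\Omega-\Omega_n$. Hence (F4) applies to every $\cc_g$. The function $\cc_{p,0}$ is within a constant factor of $(\Omega_s-\Omega_n)^p$.

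In sections 3, 4, and 5, $\alpha$ is a fixed noisy source and $\theta=\theta(\alpha)$.

\section{Turing Functionals with Unbounded Use and Common Sets}
This section bounds the complexity of the $\alpha$-common sets. We start with the properties of $\theta$ that are needed throughout the paper. Fix $(a,b)$ attaining the maximum in (\ref{theta}), and let
\[
\delta(\beta)=D(\beta\|\alpha)-aD(\beta_1\|\alpha_1)-bD(\beta_2\|\alpha_2)\ge0.
\]

Every probability measure $\beta\ne\alpha$ on $\Gamma$ has the form $\alpha+ru$, where $0<r\le1$ and $\alpha+u$ is on the boundary of the simplex. The function $\psi(x)=((1+x)\ln(1+x)-x)/x^2$ extends to a positive computable function on $[-1,\infty)$ with $\psi(0)=1/2$, and
\[
\frac{D(\alpha+ru\|\alpha)}{r^2}=\sum_{z\in\Gamma}\frac{u(z)^2}{\alpha(z)}\,\psi\Big(\frac{ru(z)}{\alpha(z)}\Big).
\]
The same formula holds for the marginals. Therefore
\[
s(r,u)=\Big(\frac{D(\beta_1\|\alpha_1)}{D(\beta\|\alpha)},\ \frac{D(\beta_2\|\alpha_2)}{D(\beta\|\alpha)}\Big)
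\]
extends computably to $r=0$, where it is the corresponding pair of ratios of $\chi^2$-divergences. Let $\mathcal S\subseteq[0,1]^2$ be the range of this extension. It is compact.

\begin{lemma}\label{basic}
The following hold.
\begin{enumerate}[(i)]
\item $\theta$ is computable and is the maximum of $\min\{s_1,s_2\}$ over the convex hull of $\mathcal S$.
\item $a+b>1$ and $0<a,b<1$. In particular, $1/2<\theta<1$.
\item There is an $\eta>0$ such that $\delta(\beta)\ge\eta$ whenever $\min_{z\in\Gamma}\beta(z)<\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The condition in (\ref{theta}) says that $as_1+bs_2\le1$ on $\mathcal S$. Thus
\[
\theta=\min_{0\le\lambda\le1}\ \max_{s\in\mathcal S}\ \big(\lambda s_1+(1-\lambda)s_2\big).
\]
These are extrema of computable functions over computable compact sets, so $\theta$ is computable. The minimax theorem gives the stated formula.

(ii) If $\theta=1$, then $s(r,u)=(1,1)$ for some $r$ and $u$. By the equality case of the log sum inequality (if $r>0$) or of the Cauchy--Schwarz inequality (if $r=0$), the function $u/\alpha$ on $\Gamma$ is determined by the first coordinate and also by the second. Since $\alpha$ is not decomposable, it is constant. Since $u$ sums to zero, $u=0$, which is impossible. So $a+b>1$.

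As $\alpha$ is not independent, conditioning on some value of the first letter changes the law of the second. This gives a point $(1,s_2)\in\mathcal S$ with $s_2>0$, so $a+bs_2\le1$. Together with $a+b>1$, this yields $b>0$ and $a<1$. The other two inequalities follow symmetrically.

(iii) By compactness it suffices to show that $\delta(\beta)>0$ when the support of $\beta$ is smaller than $\Gamma$. Since $\alpha$ is not decomposable, some $z\in\Gamma$ outside this support shares a coordinate with a point inside it. Mixing $\beta$ with mass $\varepsilon$ at $z$ changes $\delta$ by $c\,\varepsilon\ln\varepsilon+O(\varepsilon)$, where $c$ is $1$, $1-a$, or $1-b$. The change is negative for small $\varepsilon$. As $\delta\ge0$, it follows that $\delta(\beta)>0$.
\end{proof}

For a probability measure $Q$ on $\Gamma^n$ with marginals $Q_1$ and $Q_2$ on the two strings, define the \emph{deficit}
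\[
\Delta(Q)=D(Q\|\alpha^n)-aD(Q_1\|\alpha_1^n)-bD(Q_2\|\alpha_2^n).
\]
The next lemma is the standard tensorization argument, with its error terms retained.

\begin{lemma}\label{tensor}
Let $Z=(X,Y)$ have law $Q$ on $\Gamma^n$, and let $v_t$ be the law of $Z_t$ given $Z_{<t}$. Then
\begin{equation}\label{chain}
\Delta(Q)=\sum_{t=1}^n\Big(\E\,\delta(v_t)+aI(X_t;Y_{<t}\mid X_{<t})+bI(Y_t;X_{<t}\mid Y_{<t})\Big)\ge0.
\end{equation}
Moreover, for all open sets $U$ and $V$,
\begin{equation}\label{hyper}
\mu(U\times V)\le\mu_1(U)^a\mu_2(V)^b.
\end{equation}
\end{lemma}

\begin{proof}
The chain rule gives $D(Q\|\alpha^n)=\sum_t\E D(v_t\|\alpha)$ and
\[
D(Q_1\|\alpha_1^n)=\sum_t\big(\E D((v_t)_1\|\alpha_1)-I(X_t;Y_{<t}\mid X_{<t})\big),
\]
and likewise for $Q_2$. This proves (\ref{chain}).

It is enough to prove (\ref{hyper}) when $U$ and $V$ depend on the first $n$ letters and $\mu(U\times V)>0$. Let $Q$ be $\alpha^n$ conditioned on $U\times V$. Then $D(Q\|\alpha^n)=-\ln\mu(U\times V)$, while $D(Q_1\|\alpha_1^n)\ge-\ln\mu_1(U)$ and $D(Q_2\|\alpha_2^n)\ge-\ln\mu_2(V)$. Now use $\Delta(Q)\ge0$.
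\end{proof}

\begin{lemma}\label{ktriv}
Every $\alpha$-common set is $K$-trivial.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be $\alpha$-random and $\Phi^X=\Psi^Y=A$. For a binary string $\tau$, let
\[
U_\tau=\{x\mid\tau\sqsubseteq\Phi^x\},\qquad V_\tau=\{y\mid\tau\sqsubseteq\Psi^y\},\qquad w_\tau=\mu_1(U_\tau)+\mu_2(V_\tau).
\]
Let $T_d^\tau$ be the part of level $d$ of a universal oracle test for $\mu_1$ that is enumerated with oracle $\tau$. It increases with $\tau$ and has measure at most $2^{-d}$. Define
\[
G_d=\bigcup_\tau\,(U_\tau\cap T_d^\tau)\times V_\tau.
\]

Fix $i\ge0$. The strings with $w_\tau>2^{-i}$ form a tree. The weights on any antichain sum to at most $2$, so this tree is a union of at most $2^{i+1}$ chains. Along one chain, the terms of $G_d$ with $w_\tau\le2^{1-i}$ lie in a single rectangle whose sides have measures at most $\min\{2^{-d},2^{1-i}\}$ and $2^{1-i}$. Terms with $w_\tau=0$ are null. Let $\zeta=(a+b-1)/2$, so that $0<\zeta<a$. By (\ref{hyper}),
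\[
\mu(G_d)\le\sum_{i\ge0}2^{i+1}\,2^{-\zeta d}\,2^{(1-i)(a-\zeta+b)}=O(2^{-\zeta d}).
\]
Hence $(X,Y)\notin G_d$ for some $d$. It follows that $X$ is random relative to $A$, and (F1) applies.
\end{proof}

The following lemma uses the hungry sets technique of \cite{HNS}; see also the ravenous sets of \cite{GMN}.

\begin{lemma}\label{hungry}
Let $(G_n)$ be a decreasing sequence of uniformly c.e.\ open sets whose intersection contains an $\alpha$-random pair. Then $\Omega-\Omega_n=O(\mu(G_n))$.
\end{lemma}

\begin{proof}
Given $d$, let $q_t=2^{-d}(\Omega_{t+1}-\Omega_t)$, and enumerate $G_t$ as a union of cylinders of measure less than $q_t$. We build pairwise disjoint sets $H_t\subseteq G_t$, visiting each $t$ infinitely often until it is retired. At a visit to $t$, we verify one of the inequalities $\mu(H_t)>q_t$ and $\mu(H_t)<2q_t$. In the first case we retire $t$. In the second case we take the next cylinder of $G_t$, if one has appeared, and add to $H_t$ the part of it that is not yet in any $H_{t'}$.

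We always have $\mu(H_t)\le3q_t$. So $\bigcup_tH_t$ is c.e.\ open, uniformly in $d$, and has measure at most $3\cdot2^{-d}$. Choose $d$ such that this set omits the random pair. If some $t$ were never retired, the set would contain $G_t$. Hence every $t$ is retired, and
\[
\mu(G_n)\ge\sum_{t\ge n}\mu(H_t)\ge2^{-d}(\Omega-\Omega_n).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
If $\alpha$ is noisy, then every $\alpha$-common set is $K$-trivial and obeys $\cc_{\theta,0}$.
\end{theorem}

\begin{proof}
Let $A\le_TX,Y$, where $(X,Y)$ is $\alpha$-random. We may assume that $A$ is not computable. By Lemma \ref{ktriv} and (F5), $A$ is smart for some cost function $\cc$. So there are $\cc$-tests $(U_n)$ and $(V_n)$ capturing $X$ and $Y$. By Lemma \ref{hungry} and (\ref{hyper}),
\[
\Omega-\Omega_n=O(\mu(U_n\times V_n))=O(\uc(n)^{1/\theta}).
\]
Since $A$ obeys $\cc$, it obeys $\cc_{\theta,0}$ by (F2).
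\end{proof}

\section{Rectangle Trees and the Construction of Common Sets}
We now turn to the problem of making both members of a random pair compute a given set. We express it in terms of the following objects.

\begin{definition}
A \emph{rectangle tree} of depth $k\le\infty$ assigns open sets $U_\sigma$ and $V_\sigma$ to each binary string $\sigma$ of length at most $k$, in such a way that $U_\tau\subseteq U_\sigma$ and $V_\tau\subseteq V_\sigma$ whenever $\sigma\sqsubseteq\tau$. Its \emph{width} and \emph{coverage} at level $j$ are
\[
\max_{|\sigma|=j}\max\{\mu_1(U_\sigma),\mu_2(V_\sigma)\}\qquad\text{and}\qquad\mu\Big(\bigcup_{|\sigma|=j}U_\sigma\times V_\sigma\Big),
\]
respectively. An infinite tree is \emph{effective} if its sets are uniformly c.e.\ open. It is a \emph{covering tree} if its sets are clopen, canonical indices for them can be computed from $\sigma$, and its coverage is at least $1/2$ at every level.
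\end{definition}

The next lemma adapts the correspondence between cost function tests and Oberwolfach tests in \cite{BGKNT} and \cite[Proposition 2.9]{GMN}.

\begin{lemma}[Transfer Lemma]\label{transfer}
Let $g$ be a gauge.
\begin{enumerate}[(i)]
\item If some covering tree has width $O(g(j))$, then both members of some $\alpha$-random pair compute every set obeying $\cc_g$.
\item If both members of an $\alpha$-random pair $(X,Y)$ compute a set that is smart for $\cc_g$, then there is an effective tree of width $O(g(j))$ with $(X,Y)\in U_{\Omega\uh j}\times V_{\Omega\uh j}$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $P$ be a $\Pi^0_1$ class of $\alpha$-random pairs with $\mu(P)>1/2$, and let $(P_s)$ be a computable decreasing sequence of clopen sets with intersection $P$. Let $\xi_s$ be the leftmost string of length $s$ whose rectangle meets $P_s$. For each $j$, the string $\xi_s\uh j$ only moves to the right as $s$ grows. So the $\xi_s$ converge to a sequence $\xi$, and the rationals $0.\xi_s$ are nondecreasing with limit $0.\xi$. By compactness, some $(X,Y)\in P$ lies in all the rectangles along $\xi$.

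By (F6), there is an increasing computable $h$ with $0.\xi-0.\xi_{h(n)}=O(\Omega-\Omega_n)$. We may take $h(n)\ge-\log(\Omega_{n+1}-\Omega_n)$. The sets
\[
G_n=\bigcup_{s\ge h(n)}U_{\xi_s\uh h(n)}
\]
are decreasing and contain $X$. Let $j=\lfloor-\log(\Omega-\Omega_n)\rfloor\le h(n)$. The numbers $0.\xi_s$ with $s\ge h(n)$ lie in an interval of length $O(2^{-j})$, so the strings $\xi_s\uh j$ take $O(1)$ values. Thus $\mu_1(G_n)=O(g(j))$, and $(G_n)$ is a $\cc_g$-test. The same argument applies to $Y$. Now use (F3).

(ii) Let $(G_n)$ capture $X$, with $\mu_1(G_n)<C\,\uc_g(n)$ for an integer $C$. Given $\sigma$, search for the least $n$ with $\Omega_n\ge0.\sigma$. If it is found, enumerate the cylinders of $G_n$ into $U_\sigma$, verifying before each addition that the measure will remain below $Cg(|\sigma|)$. For $\sigma=\Omega\uh j$, the search succeeds and $\Omega-\Omega_n<2^{-j}$, so all of $G_n$ is enumerated and $X\in U_\sigma$. Define $V_\sigma$ from a test capturing $Y$ in the same way. Finally, intersect each set with those assigned to the prefixes of its index.
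\end{proof}

We build narrow trees from likelihood ratios. For a probability measure $\gamma$ on $\Gamma^n$, let
\[
L^\gamma(x,y)=\Big(\ln\frac{\gamma(x,y)}{\alpha^n(x,y)},\ \ln\frac{\gamma_1(x)}{\alpha_1^n(x)},\ \ln\frac{\gamma_2(y)}{\alpha_2^n(y)}\Big).
\]
We number these three coordinates $0,1,2$. A \emph{likelihood law} is a finite mixture of laws on $\R^3$, each of which is the law of $L^\gamma$ under $\gamma$ for some $\gamma$. By padding with copies of $\alpha$, we may assume that all the $\gamma$ in a mixture have the same $n$.

\begin{lemma}\label{step}
Some weak limit $\nu$ of likelihood laws has finite second moments and mean $\bar\nu=(1,\theta_1,\theta_2)\ln2$, where $\theta_1,\theta_2\ge\theta$.
\end{lemma}

\begin{proof}
We first find, for each $s=s(r,u)\in\mathcal S$, such a limit with finite second moments and mean $d\cdot(1,s_1,s_2)$ for some $d\ge\ln2$. If $r>0$, take $\gamma=(\alpha+ru)^n$ for one large $n$. If $r=0$, rescale $u$ so that $d=\frac12\sum_zu(z)^2/\alpha(z)\ge\ln2$, and take $\gamma=(\alpha+u/\sqrt n)^n$. By Taylor expansion and the Lindeberg central limit theorem, the resulting laws converge to a Gaussian law with the required mean.

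By Lemma \ref{basic}(i), some finite convex combination $(\theta_1,\theta_2)=\sum_i\lambda_is^{(i)}$ of points of $\mathcal S$ has both coordinates at least $\theta$. Mix the corresponding laws with weights $\lambda_i(\ln2)/d_i$. Put the remaining weight on the point mass at $0$, which arises from $\gamma=\alpha$.
\end{proof}

Fix such a $\nu$. Let $W_j$ be the sum of $j$ independent samples from $\nu$, minus $j\bar\nu$.

\begin{lemma}\label{moment}
Let $k\in J\subseteq\{1,\dots,k\}$ and $R>0$, and suppose that
\[
p=\Pr\big[\,|W_j|<R\text{ for all }j\in J\,\big]>0.
\]
Then there is a clopen tree of depth $k$ with coverage at least $1-e^{-k}$ at level $k$ and width at most $16k^2e^{2R}p^{-2}2^{-\theta j}$ at each level $j\in J$.
\end{lemma}

\begin{proof}
The event defining $p$ is open. So there is a likelihood law $\nu'$ for which this event, still centered at $j\bar\nu$, has probability greater than $p/2$.

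Write $J=\{j_1<j_2<\cdots\}$ and $j_0=0$. To each string of length $j_i$, for $i\ge1$, assign $j_i-j_{i-1}$ blocks of $n$ positions, with all blocks disjoint. Give each block an independent random label $\gamma$, chosen with the mixture weights of $\nu'$. Choose $(x,y)$ according to $\mu$, independently of the labels. For $|\tau|\in J$, let $L_\tau$ be the sum of the vectors $L^\gamma$ evaluated on the $|\tau|$ blocks assigned to prefixes of $\tau$. Define
\[
U_\sigma=\{x\mid L_{\tau,1}\ge\theta|\tau|\ln2-R\text{ for all }\tau\sqsubseteq\sigma\text{ with }|\tau|\in J\},
\]
and define $V_\sigma$ likewise from $L_{\tau,2}$. Likelihood ratios have mean $1$. So by Markov's inequality, for every labeling, the width at $j\in J$ is at most $e^R2^{-\theta j}$.

Call a string $\sigma$ of length $k$ \emph{good} if $\big|L_\tau-|\tau|\bar\nu\big|<R$ for all $\tau\sqsubseteq\sigma$ with $|\tau|\in J$. If $\sigma$ is good, then $(x,y)\in U_\sigma\times V_\sigma$. Let
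\[
M=2^{-k}\sum_{\sigma\text{ good}}e^{L_{\sigma,0}}.
\]
Weighting by $e^{L_{\sigma,0}}$ makes the vectors of the $k$ blocks along $\sigma$ independent samples from $\nu'$. Hence $\E M>p/2$.

Consider good strings $\sigma$ and $\sigma'$, and let $j$ be the largest member of $J\cup\{0\}$ with $\sigma\uh j=\sigma'\uh j$. The shared blocks contribute a factor of at most $2^je^R$ to $e^{L_{\sigma',0}}$. What remains of $e^{L_{\sigma,0}}e^{L_{\sigma',0}}$ is a product of likelihood ratios on distinct blocks, which has mean $1$. There are at most $2^{2k-j}$ pairs of strings for each $j$, so $\E M^2\le(k+1)e^R$. By the Cauchy--Schwarz inequality,
\[
\Pr[M>0]\ge q:=\frac{p^2}{8ke^R}.
\]

Fix a labeling for which the coverage at level $k$ is at least $q$. Place $\lceil k/q\rceil\le2k/q$ copies of this tree on disjoint sets of positions, and replace each $U_\sigma$ and each $V_\sigma$ by the union of its copies. The coverage becomes at least $1-e^{-k}$, and the width grows by a factor of at most $2k/q$.
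\end{proof}

For the rest of the paper, let $m_r=2^r$ and $k_r=\sum_{q<r}m_q^3$. Part (ii) of the next lemma says that the excess width can be made much smaller if it is only controlled at a sparse set of levels.

\begin{lemma}[Rectangle Construction Lemma]\label{construct}
\leavevmode
\begin{enumerate}[(i)]
\item For some rational $\kappa>0$, there is a covering tree of width $O(2^{-\theta j+\kappa j^{1/3}})$.
\item For every rational $\varepsilon\in(0,1)$, there is an $N$ with the following property. For each $\ell<N$, some covering tree has width $O(e^{2\varepsilon m_r}2^{-\theta j})$ at all levels
\[
j=k_r+im_r^2,\qquad r\ge0,\quad1\le i\le m_r,\quad i\equiv\ell\pmod N.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first build trees of depth $k=m^3$ for all large $m$. The walk $W$ lives in a subspace of dimension at most $3$ on which its covariance is nondegenerate. All starting points below are in this subspace, and the estimates are uniform in the starting point by compactness. If the subspace is $\{0\}$, they are trivial.

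For (i), take $J=\{1,\dots,k\}$ and $R=m$. By Donsker's theorem, there is a $c>0$ such that the following holds for large $m$. From any point of norm less than $m/2$, with probability at least $c$, the walk keeps norm less than $m$ for $m^2$ steps and ends with norm less than $m/2$. Hence $p\ge c^m$. Lemma \ref{moment} gives width less than $e^{\lambda m}2^{-\theta j}$ on $J$, for an integer $\lambda$ that does not depend on $m$.

For (ii), take $R=\varepsilon m/4$ and
\[
J=\{im^2\mid1\le i\le m,\ i\equiv\ell\ (\mathrm{mod}\ N)\}\cup\{k\}.
\]
This set has at most $m/N+2$ members, and the gaps in $J\cup\{0\}$ have the form $im^2$ with $1\le i\le N$. Start the walk at a point of norm less than $R$. By the central limit theorem, for fixed $N$ and large $m$, it has norm less than $R$ after such a gap with probability at least $c(\varepsilon/\sqrt N)^3$, where $c\in(0,1)$ depends only on $\nu$. Therefore
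\[
\ln\frac1p\le\Big(\frac mN+2\Big)\ln\frac{N^{3/2}}{c\,\varepsilon^3}\le\frac{\varepsilon m}8,
\]
provided that $N$ is chosen large and then $m$ is large. Lemma \ref{moment} gives width less than $e^{\lambda m}2^{-\theta j}$ on $J$ for large $m$, now with $\lambda=\varepsilon$.

In both cases the coverage exceeds $1-1/m$. These requirements are finitely many strict inequalities between computable reals. So, for some $r_0\ge2$ and all $r\ge r_0$, a tree for $m=m_r$ can be found by exhaustive search. For $r<r_0$, use the tree of depth $m_r^3$ all of whose sets are the whole space.

Place these finite trees on disjoint blocks of positions. Given $\sigma$, cut it into consecutive pieces of lengths $m_0^3,m_1^3,\dots$, the last of which may be incomplete. Let $U_\sigma$ be the intersection of the sets that the pieces index in their respective trees, and do the same for $V_\sigma$. The coverage is at least $1-\sum_{r\ge2}2^{-r}=1/2$.

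Each set $J$ contains the last level of its tree, and $\sum_{q\le r}m_q<2m_r$. So the width is $O(e^{2\lambda m_r}2^{-\theta j})$ whenever $j-k_r$ is in the set $J$ used for $m_r$. This proves (ii). It also proves (i), because $m_r\le2j^{1/3}$ when $j>k_r$.
\end{proof}

\section{A Lower Bound on the Width of Rectangle Trees}
Our goal in this section is to show that the cube root in Lemma \ref{construct} cannot be avoided. The idea is as follows. A narrow tree with large coverage yields nested partitions whose cells have small deficit. After some coordinates are revealed, the measure on each cell is close to a product measure. Its log-density is then close to a sum of independent terms, which has to fluctuate. But the log-density of a conditioned measure is constant on its cell. We show that this conflict accumulates over the levels of the tree.

Throughout the section, $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change from line to line. The auxiliary variable in the first lemma is the decoupled tangent sequence of decoupling theory \cite{dlPG}.

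\begin{lemma}\label{tangent}
Let $Z=(X,Y)$ have law $Q$ on $\Gamma^n$. There is a random variable $Z^*$ such that
\[
I(Z^*;Z)\le C\Delta(Q)\qquad\text{and}\qquad\sum_tH(Z_t\mid Z^*)\le H(Z)+I(Z^*;Z).
\]
\end{lemma}

\begin{proof}
Let $v_t$ be the law of $Z_t$ given $Z_{<t}$, and let $\bar v_t$ be its law given $X_{<t}$. Given $Z$, draw $Z_1^*,\dots,Z_n^*$ independently from $v_1,\dots,v_n$. Put $\iota_t=\E D(v_t\|\bar v_t)=I(Z_t;Y_{<t}\mid X_{<t})$. Then
\begin{align*}
\E\,\delta(v_t)&\ge\E\,\delta(v_t)-\E\,\delta(\bar v_t)\\
&=\iota_t-aI(X_t;Y_{<t}\mid X_{<t})-bI(Y_t;Y_{<t}\mid X_{<t})\\
&\ge(1-b)\iota_t-aI(X_t;Y_{<t}\mid X_{<t}).
\end{align*}
Summing and using (\ref{chain}) gives $(1-b)\sum_t\iota_t\le\Delta(Q)$. The product of the $\bar v_t$ depends only on $X$, so
\[
I(Z^*;Z\mid X)\le\E D\Big(\prod_tv_t\,\Big\|\,\prod_t\bar v_t\Big)\le\frac{\Delta(Q)}{1-b}.
\]
Symmetrically, $I(Z^*;Z\mid Y)\le\Delta(Q)/(1-a)$. The law of $Z$ given $Z^*$ has nonnegative deficit. Averaging this deficit gives
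\begin{align*}
0&\le\Delta(Q)+I(Z^*;Z)-aI(Z^*;X)-bI(Z^*;Y)\\
&=\Delta(Q)-(a+b-1)I(Z^*;Z)+aI(Z^*;Z\mid X)+bI(Z^*;Z\mid Y).
\end{align*}
The first claim now follows from Lemma \ref{basic}(ii).

Given $(Z_{<t},Z^*_{<t})$, both $Z_t$ and $Z_t^*$ have law $v_t$. Hence $H(Z_t\mid Z^*)\le H(Z_t\mid Z^*_{<t})=H(Z_t^*\mid Z^*_{<t})$. The sum of the right-hand sides is $H(Z^*)=H(Z^*\mid Z)+I(Z^*;Z)$, and $H(Z^*\mid Z)=\sum_t\E H(v_t)=H(Z)$.
\end{proof}

A \emph{random split} $(S,T)$ of $\{1,\dots,n\}$ is obtained by ordering this set uniformly at random, independently choosing $s$ uniformly from $\{0,\dots,n\}$, and letting $S$ be the first $s$ elements and $T$ the rest. Each index belongs to $T$ with probability $1/2$.

\begin{lemma}\label{pin}
Let $Z$ have law $Q$ on $\Gamma^n$, and let $(S,T)$ be an independent random split. Let $P$ be the law of $Z_T$ given $(S,Z_S)$, let $p_t$ for $t\in T$ be its marginals, and let $\pi$ be their product. Then
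\[
\E D(P\|\pi)\le C\Delta(Q),\qquad\big|\E D(P\|\alpha^T)-\tfrac12D(Q\|\alpha^n)\big|\le C\Delta(Q),\qquad\E\sum_{t\in T}\delta(p_t)\le\Delta(Q).
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_n$ be the random order. For any nonnegative function $\omega$ of an index and a set,
\[
\E\sum_{t\in T}\omega(t,S)=\sum_{s=0}^{n-1}\frac{n-s}{n+1}\,\E\,\omega(t_{s+1},\{t_1,\dots,t_s\})\le\E\sum_{s=0}^{n-1}\omega(t_{s+1},\{t_1,\dots,t_s\}).
\]
Since (\ref{chain}) holds for every order of the coordinates, this proves the third claim. With $Z^*$ from Lemma \ref{tangent} and $I=I(Z^*;Z)$, it also gives $\E\sum_{t\in T}I(Z_t;Z^*\mid Z_S)\le I$ by the chain rule.

Let $B=\sum_tH(Z_t\mid Z^*)\le H(Z)+I$. Then
\begin{align*}
\E\sum_{t\in T}H(Z_t\mid Z_S)&\le\tfrac12B+I\le\tfrac12H(Z)+\tfrac32I,\\
\E H(Z_T\mid Z_S)&\ge H(Z\mid Z^*)-\E H(Z_S\mid Z^*)\ge H(Z)-I-\tfrac12B\ge\tfrac12H(Z)-\tfrac32I.
\end{align*}
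The difference of the two left-hand sides is $\E D(P\|\pi)\ge0$. So this difference is at most $3I$, and $\E H(Z_T\mid Z_S)$ is within $\frac32I$ of $\frac12H(Z)$. Since $\E\ln\alpha^T(Z_T)=\frac12\E\ln\alpha^n(Z)$, the first two claims follow.
\end{proof}

The following inequality is due to Marton \cite{Mar}. We include a proof of the form that we use.

\begin{lemma}\label{marton}
Let $P$ be a probability measure and $\pi=\prod_t\pi_t$ a product measure on $\Gamma^T$. There is a coupling of $Z\sim P$ and $Z'\sim\pi$ such that
\[
\E\sum_t\Pr[Z_t\ne Z'_t\mid Z']^2\le2D(P\|\pi).
\]
\end{lemma}

\begin{proof}
Draw $Z'$, and then generate $Z$ one coordinate at a time. Let $v_t$ be the law under $P$ of coordinate $t$ given $Z_{<t}$. Set $Z_t=Z'_t$ with probability $\min\{1,v_t(Z'_t)/\pi_t(Z'_t)\}$, and otherwise draw $Z_t$ in proportion to $(v_t-\pi_t)_+$. Since $Z'_t$ is independent of $Z_{<t}$, the result has law $P$. By Jensen's inequality and $(1-x)_+^2\le2(x\ln x-x+1)$,
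\[
\E\Pr[Z_t\ne Z_t'\mid Z']^2\le\E\sum_z\pi_t(z)\Big(1-\frac{v_t(z)}{\pi_t(z)}\Big)_+^2\le2\,\E D(v_t\|\pi_t).
\]
Now sum over $t$.
\end{proof}

\begin{lemma}[Rectangle Width Lemma]\label{width}
There is an integer $C_0\ge1$, depending only on $\alpha$, with the following property. Let $j_0\ge0$ and $m\ge1$ be integers, let $f\ge1$, and put $j_i=j_0+im^2$. Suppose that a rectangle tree has width at most $e^f2^{-\theta j_i}$ at level $j_i$ for all $0\le i\le m$, and coverage greater than $e^{-f}$ at level $j_m$. Then $m\le C_0f$.
\end{lemma}

\begin{proof}
We may assume that $f\le m$. After shrinking the sets of the tree, we may also assume that they depend only on the first $n$ letters, for some $n$.

\medskip\noindent\emph{Step 1: The cells are close to product measures.}
Let $G\subseteq\Gamma^n$ be the union of the rectangles at level $j_m$. For each $z\in G$, choose a string of length $j_m$ whose rectangle contains $z$. Let $Z$ have the law $\alpha^n$ conditioned on $G$, and let $\sigma_i$ be the first $j_i$ bits of the string chosen for $Z$. The law $Q^i$ of $Z$ given $\sigma_i$ is $\alpha^n$ conditioned on a subset of $U_{\sigma_i}\times V_{\sigma_i}$. Therefore
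\begin{gather*}
\E D(Q^i\|\alpha^n)=H(\sigma_i)-\ln\alpha^n(G)\le j_i\ln2+f,\\
aD(Q^i_1\|\alpha_1^n)+bD(Q^i_2\|\alpha_2^n)\ge(a+b)(\theta j_i\ln2-f)\ge j_i\ln2-2f.
\end{gather*}
Thus $\E\Delta(Q^i)\le3f$, and $\E D(Q^i\|\alpha^n)$ is within $2f$ of $j_i\ln2$.

Take one random split $(S,T)$, independent of $Z$. Let $\F_i$ be the $\sigma$-field generated by $S$, $Z_S$, and $\sigma_i$, so that $\F_0\subseteq\dots\subseteq\F_m$. Let $P_i$ be the law of $Z_T$ given $\F_i$, let $p_{i,t}$ be its marginals, and let $\pi_i$ be their product. From now on, sums over $t$ range over $T$. The measure $P_i$ is $\alpha^T$ conditioned on a set, so
\[
\Lambda_i=\ln\frac{P_i(Z_T)}{\alpha^T(Z_T)}=D(P_i\|\alpha^T)
\]
is $\F_i$-measurable. Call $t$ \emph{$i$-bad} if $\min_zp_{i,t}(z)<\eta$, and let $N_i$ be the number of $i$-bad indices. Lemma \ref{pin}, applied to each value of $Q^i$, and Lemma \ref{basic}(iii) give
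\begin{equation}\label{three}
\E D(P_i\|\pi_i)\le Cf,\qquad\big|\E\Lambda_i-\tfrac12j_i\ln2\big|\le Cf,\qquad\E N_i\le Cf.
\end{equation}
Let $R_i=\ln(P_i(Z_T)/\pi_i(Z_T))$. Since $\E R_i\le Cf$ and $\E(-R_i)_+\le\E e^{-R_i}\le1$,
\begin{equation}\label{rem}
\E|R_i|\le Cf.
\end{equation}

We also record an identity. Let $\xi$ be any finitely valued random variable, possibly on an extension of the probability space. Define $P_i^\xi$, $p^\xi_{i,t}$, and $\pi_i^\xi$ by conditioning on $\xi$ as well as on $\F_i$. Expanding both sides into entropies gives
\begin{equation}\label{ident}
\E\sum_tD(p^\xi_{i,t}\|p_{i,t})=I(Z_T;\xi\mid\F_i)+\E D(P_i\|\pi_i)-\E D(P_i^\xi\|\pi_i^\xi).
\end{equation}
For a random family of vectors $x=(x_t)_{t\in T}$, write $\|x\|^2=\E\sum_t|x_t|^2$. By (\ref{three}), (\ref{ident}), and Pinsker's inequality,
\begin{equation}\label{move}
\|p_i^\xi-p_i\|^2\le2H(\xi\mid\F_i)+Cf.
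\end{equation}

\medskip\noindent\emph{Step 2: The marginals move between consecutive levels.}
For $1\le i\le m$, let $M_i=\sum_t|p_{i,t}-p_{i-1,t}|^2$. We have $I(Z_T;\sigma_i\mid\F_{i-1})=\E(\Lambda_i-\Lambda_{i-1})$. So (\ref{three}) and (\ref{ident}) give
\[
\E\sum_tD(p_{i,t}\|p_{i-1,t})\ge\tfrac12m^2\ln2-Cf.
\]
If $t$ is $(i-1)$-bad, its term has conditional expectation at most $\ln|\Gamma|$ given $\F_{i-1}$. Any other term is at most $|p_{i,t}-p_{i-1,t}|^2/\eta$. Hence $\E M_i\ge cm^2-Cf$.

We check that this expectation does not come from rare large values. Let $q_i$ be the conditional probability, given $\F_{i-1}$, of the value taken by $\sigma_i$. As $\sigma_i$ is a function of $Z$, we have $P_i(Z_T)=P_{i-1}(Z_T)/q_i$. Thus
\[
\tfrac12M_i\le\sum_tD(p_{i,t}\|p_{i-1,t})\le D(P_i\|\pi_{i-1})=\ln(1/q_i)+\E[R_{i-1}\mid\F_i].
\]
Given $\F_{i-1}$, the string $\sigma_i$ has at most $2^{m^2}$ values, so $\E(\ln(1/q_i)-m^2)_+\le e^{-m^2}\E(1/q_i)\le1$. With (\ref{rem}), this gives $\E(M_i-2m^2)_+\le Cf$. We conclude that
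\begin{equation}\label{trunc}
\E\min\{M_i,2m^2\}\ge cm^2-Cf.
\end{equation}

\medskip\noindent\emph{Step 3: A statistic that is small at $Z_T$.}
Fix a twice continuously differentiable function $\chi$ on $[0,1]$ that equals $\ln$ on $[\eta,1]$. For a probability vector $p$ on $\Gamma$, define $\varphi(p)\in\R^\Gamma$ by $\varphi(p)(z)=\chi(p(z))-\ln\alpha(z)$. Put
\[
d_{i,t}=\varphi(p_{i,t})-\varphi(p_{i-1,t})\qquad\text{and}\qquad F(z)=\sum_{i=1}^m\Big|\sum_td_{i,t}(z_t)-\Lambda_i+\Lambda_{i-1}\Big|
\]
for $z\in\Gamma^T$. The function $F$ is determined by $\F_m$.

By definition, $\sum_t\ln(p_{i,t}(Z_t)/\alpha(Z_t))=\Lambda_i-R_i$. Replacing term $t$ by $\varphi(p_{i,t})(Z_t)$ changes it only if $t$ is $i$-bad. In that case the expected absolute change given $\F_i$ is at most $C$, because $x|\chi(x)-\ln x|$ is bounded. By (\ref{three}) and (\ref{rem}), $\E|\sum_t\varphi(p_{i,t})(Z_t)-\Lambda_i|\le Cf$. Hence
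\begin{equation}\label{small}
\E F(Z_T)\le Cmf.
\end{equation}

\medskip\noindent\emph{Step 4: The statistic is large under the product measure.}
Let $Z'$ have law $\pi_m$ given $\F_m$, and let $w_i$ be the variance of $\sum_td_{i,t}(Z'_t)$ given $\F_m$. Suppose that $t$ is not bad at any of $i-1$, $i$, and $m$. Then $d_{i,t}=\ln(p_{i,t}/p_{i-1,t})$ takes both a nonnegative and a nonpositive value, so its oscillation is at least $\max_z|p_{i,t}(z)-p_{i-1,t}(z)|$. Its variance under $p_{m,t}$ is at least $\eta^2$ times the square of this oscillation. Consequently,
\[
w_i\ge c\big(M_i-2(N_{i-1}+N_i+N_m)\big).
\]
By (\ref{three}), (\ref{trunc}), and $f\le m$,
\[
\E\sqrt{w_i}\ge\frac1m\,\E\min\{w_i,m^2\}\ge cm-C.
\]

Let $\Xi$ be a sum of independent terms bounded by $C$, with variance $w\ge1$, and let $\Xi'$ be an independent copy. Then $\Xi-\Xi'$ has second moment $2w$ and fourth moment $O(w^2)$. By H\"older's inequality, $\E|\Xi-x|\ge\frac12\E|\Xi-\Xi'|\ge c\sqrt w$ for every real $x$. Applying this given $\F_m$ to the terms of $F$ with $w_i\ge1$, we obtain
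\begin{equation}\label{large}
\E F(Z')\ge cm^2-Cm.
\end{equation}

\medskip\noindent\emph{Step 5: Comparing the two estimates.}
Given $\F_m$, couple $Z_T$ and $Z'$ as in Lemma \ref{marton}. Let $\xi_i\in\{-1,1\}$ be the sign of the expression inside the $i$th absolute value in $F(Z')$. Put $\xi=(\xi_1,\dots,\xi_m)$ and $h_t=\sum_i\xi_id_{i,t}$. Then
\[
F(Z')-F(Z_T)\le\sum_t\big(h_t(Z'_t)-h_t(Z_t)\big)\le2\sum_t|h_t|\,\mathbf 1[Z_t\ne Z'_t].
\]
The family $h$ is determined by $\F_m$ and $Z'$. Condition on these, and apply the Cauchy--Schwarz inequality, Lemma \ref{marton}, and (\ref{three}). This gives
\begin{equation}\label{compare}
\E F(Z')-\E F(Z_T)\le C\|h\|\sqrt f.
\end{equation}

We claim that $\|h\|\le Cm^{3/2}$. The signs $\xi_i$ are not predictable, so we condition on them from the start. Define
\[
h_t^\xi=\sum_i\xi_i\big(\varphi(p^\xi_{i,t})-\varphi(p^\xi_{i-1,t})\big).
\]
Since $\xi$ has at most $2^m$ values, (\ref{move}) gives $\|p_i^\xi-p_i\|\le C\sqrt m$. As $\varphi$ is Lipschitz, $\|h-h^\xi\|\le Cm^{3/2}$.

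For fixed $t$, the vectors $y_i=p^\xi_{i,t}-p^\xi_{i-1,t}$ are martingale differences for the filtration generated by $\F_i$ and $\xi$. By Taylor's theorem,
\[
h_t^\xi=\sum_i\xi_i\,\varphi'(p^\xi_{i-1,t})\,y_i+O\Big(\sum_i|y_i|^2\Big).
\]
The first sum has orthogonal terms, so its second moment is at most $C\,\E\sum_i|y_i|^2$. The martingale takes values in the simplex, so $|y_i|^2\le2$ and $\E[\sum_{l>i}|y_l|^2\mid\F_i,\xi]\le2$. Expanding the square gives $\E(\sum_i|y_i|^2)^2\le6\,\E\sum_i|y_i|^2$. These bounds hold for each value of $S$. Summing over $t$ and using orthogonality again,
\[
\|h^\xi\|^2\le C\|p_m^\xi-p_0^\xi\|^2\le C\big(\|p_m-p_0\|^2+m\big)\le Cm^3.
\]
The last inequality is (\ref{move}) with $i=0$ and $\sigma_m$ in place of $\xi$, since $H(\sigma_m\mid\F_0)\le m^3\ln2$. This proves the claim.

Finally, (\ref{small}), (\ref{large}), (\ref{compare}), and $1\le f\le m$ give
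\[
cm^2\le Cmf+Cm^{3/2}f^{1/2}\le2Cm^{3/2}f^{1/2}.
\]
Hence $m\le C_0f$ for a suitable $C_0$.
\end{proof}

\begin{corollary}\label{test}
Suppose that, for all large $r$, an effective tree has width at most $e^{m_r/(2C_0)}2^{-\theta j}$ at the levels $j=k_r+im_r^2$ with $0\le i\le m_r$. Then no $\alpha$-random pair belongs to a rectangle at every level.
\end{corollary}

\begin{proof}
Apply Lemma \ref{width} with $j_0=k_r$, $m=m_r$, and $f=m_r/(2C_0)$. For large $r$, the coverage at level $k_{r+1}$ is at most $e^{-m_r/(2C_0)}$. So, from some $r$ on, the unions of the rectangles at these levels form a Martin-L\"of test.
\end{proof}

\section{The Threshold for Common Sets and Their Joins}
We can now combine the Transfer Lemma with the two bounds on rectangle trees.

\begin{theorem}\label{threshold}
For every noisy source $\alpha$, there is a real number $0<\kappa_\alpha<\infty$ such that the following hold for all rational $\kappa\ge0$.
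\begin{enumerate}[(i)]
\item If $\kappa>\kappa_\alpha$, then there is an $\alpha$-random pair both of whose members compute every set obeying $\cc_{\theta,\kappa}$.
\item If $\kappa<\kappa_\alpha$, then some c.e.\ set obeys $\cc_{\theta,\kappa}$ and is not $\alpha$-common.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $\kappa$ \emph{sufficient} if the conclusion of (i) holds, and let $\kappa_\alpha$ be the infimum of the sufficient values. Since $\cc_{\theta,\kappa}$ increases with $\kappa$, every $\kappa>\kappa_\alpha$ is sufficient.

By (F4), choose a c.e.\ set $A_\kappa$ that is smart for $\cc_{\theta,\kappa}$. If $A_\kappa$ is $\alpha$-common, then both members of a witnessing pair are captured by $\cc_{\theta,\kappa}$-tests, so $\kappa$ is sufficient by (F3). This proves (ii).

Lemmas \ref{construct}(i) and \ref{transfer}(i) show that $\kappa_\alpha<\infty$. Suppose that $\kappa=1/(4C_0)$ were sufficient. Lemma \ref{transfer}(ii), applied to $A_\kappa$, would give an effective tree of width $O(2^{-\theta j+\kappa j^{1/3}})$ with an $\alpha$-random pair in a rectangle at every level. For $j\le k_{r+1}$ we have $j^{1/3}\le2m_r$, and so
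\[
2^{\kappa j^{1/3}}\le2^{m_r/(2C_0)}=o\big(e^{m_r/(2C_0)}\big).
\]
This contradicts Corollary \ref{test}. Hence $\kappa_\alpha\ge1/(4C_0)$.
\end{proof}

For the next theorem, we divide the levels in Corollary \ref{test} into finitely many classes. Each class can be served by some random pair, but no pair serves them all.

\begin{theorem}\label{join}
For every noisy source $\alpha$, there are $\alpha$-common c.e.\ sets $A$ and $B$ such that $A\oplus B$ is not $\alpha$-common.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(8C_0)$, and take $N$ from Lemma \ref{construct}(ii). For $\ell<N$, let $g_\ell(j)$ be the minimum of $1$ and all the numbers
\[
e^{2\varepsilon m_r}2^{-\theta j'},\qquad\text{where }j'=k_r+im_r^2\le j,\quad1\le i\le m_r,\quad i\equiv\ell\pmod N.
\]
Each $g_\ell$ is a gauge. Width does not increase with the level, so Lemma \ref{construct}(ii) provides a covering tree of width $O(g_\ell(j))$. By (F4), choose a c.e.\ set $A_\ell$ that is smart for $\cc_{g_\ell}$. It is $\alpha$-common by Lemma \ref{transfer}(i).

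Suppose that both members of an $\alpha$-random pair $(X,Y)$ compute $A_0\oplus\dots\oplus A_{N-1}$. Lemma \ref{transfer}(ii) gives $N$ effective trees, each of which contains $(X,Y)$ along the same path $\Omega$. Intersect them node by node. The resulting tree contains $(X,Y)$ along $\Omega$ and has width $O(\min_\ell g_\ell(j))$.

At the levels $j=k_r+im_r^2$ with $1\le i\le m_r$, this width is $O(e^{m_r/(4C_0)}2^{-\theta j})$. The same bound holds for $i=0$ and $r\ge1$, because $k_r=k_{r-1}+m_{r-1}^3$. This contradicts Corollary \ref{test}.

So there is a least $\ell\ge1$ such that $A_0\oplus\dots\oplus A_\ell$ is not $\alpha$-common. Take $A=A_0\oplus\dots\oplus A_{\ell-1}$ and $B=A_\ell$.
\end{proof}

\begin{corollary}\label{tri}
For every source $\alpha$, the $\alpha$-common sets are closed under $\oplus$ if and only if $\alpha$ is independent or decomposable. If $\alpha$ is noisy, then no single $\alpha$-random pair witnesses all of them, and they are not the sets obeying any one cost function.
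\end{corollary}

\begin{proof}
The noisy case follows from Theorem \ref{join} and (F2).

If $\alpha$ is independent, apply the Levin--Kautz conversion to each coordinate. This shows that the $\alpha$-common sets are the sets computable from both halves of a uniformly random sequence. By \cite[Theorem 1.3]{GMN}, these are the sets obeying $\cc_{1/2,0}$, and they form an ideal.

If $\alpha$ is decomposable, record for each position which part of $\Gamma$ contains the pair of letters there. This defines a total computable map whose value can be computed from either sequence. It sends $\mu$ to a computable Bernoulli measure $\mu'$ without atoms. The images of the complements of the levels of a universal $\mu$-test are uniformly $\Pi^0_1$ classes, and their complements form a $\mu'$-test. So every $\mu'$-random sequence is the image of an $\alpha$-random pair. By the Ku\v{c}era--G\'acs theorem \cite{DH} and conversion, every set is computable from a $\mu'$-random sequence. Thus every set is $\alpha$-common.
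\end{proof}

\begin{corollary}\label{order}
Let $\alpha$ and $\alpha'$ be sources that are not decomposable. If $\theta(\alpha)<\theta(\alpha')$, then the $\alpha$-common sets form a proper subclass of the $\alpha'$-common sets.
\end{corollary}

\begin{proof}
For an independent source the maximum in (\ref{theta}) is attained at $a=b=1$, so $\theta=1/2$. Hence $\alpha'$ is noisy. By Theorem \ref{upper} and the preceding proof, every $\alpha$-common set obeys $\cc_{\theta(\alpha),0}$. Choose a rational $p$ with $\theta(\alpha)<p<\theta(\alpha')$. By (F2), strictly more sets obey $\cc_{p,0}$, and all of these obey $\cc_{\theta(\alpha'),\kappa}$ for every $\kappa$. They are $\alpha'$-common by Theorem \ref{threshold}.
\end{proof}

We close with two examples. For fair bits with correlation $\rho$, Bonami's inequality \cite{Bon} in its entropic form \cite{CC,Nair} says that $(a,b)\in[0,1]^2$ satisfies the condition in (\ref{theta}) exactly when $(1-a)(1-b)\ge\rho^2ab$. The set of such pairs is convex and symmetric, so the maximum is attained at $a=b=1/(1+|\rho|)$, and
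\[
\theta=\frac{1+|\rho|}2.
\]
As $\rho$ ranges over the computable numbers in $[0,1)$, the classes of common sets therefore form a strictly increasing chain of classes of $K$-trivial sets. Only the first of them is an ideal.

Finally, mutual dimension does not order these classes. For a small rational $\varepsilon>0$, let $\alpha(1,1)=\varepsilon$ and $\alpha(0,1)=\alpha(1,0)=\varepsilon^2$, with the remaining mass on $(0,0)$. By \cite[Theorem 3.8]{CL}, the mutual dimension of an $\alpha$-random pair is the Shannon mutual information of $\alpha$ in bits, which tends to $0$ with $\varepsilon$. Taking $\beta$ to be the point mass at $(1,1)$ in (\ref{theta}) gives $\theta\ge\ln(\varepsilon+\varepsilon^2)/\ln\varepsilon$, which tends to $1$. So, for any fixed computable $0<\rho<1$ and all sufficiently small $\varepsilon$, this source has smaller mutual dimension than fair bits with correlation $\rho$, and yet it has strictly more common sets.

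\end{document}
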